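# The Price of Unicast in a Topology-aware Massively Parallel Computation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The topology-aware parallel model measures a round of communication by the most congested link of the network. On symmetric trees, Hu, Koutris and Blanas gave one-round protocols for cartesian product and set intersection that are optimal and nearly optimal, respectively. Both rely on routers that copy data: a tuple with many destinations is charged only once on each link. We ask what happens if every message has a single destination.

For the cartesian product of two equal-sized sets with at least $p$ elements in total, on $p$ compute nodes, we determine the worst-case loss for every fixed number $r$ of rounds. It is a factor $\Theta(p^{\varepsilon_r})$, where
$$\varepsilon_r=\frac{9}{24r+4+32\cdot 4^{-r}}=\frac14,\ \frac16,\ \frac2{17},\ \frac8{89},\ \dots$$
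For inputs of size at least $p\log p$, $\Theta(\log p)$ rounds are necessary and sufficient to lose only a constant factor. Our protocols are deterministic and work on every symmetric tree and initial placement. The lower bounds hold for protocols that forward tuples and, when elements are long enough, for arbitrary randomized protocols. Set intersection is harder: on large lopsided inputs, a constant factor can require $p^{\Omega(1)}$ rounds.

## 1 Introduction

The Massively Parallel Computation (MPC) model [2] charges a machine only for the data it receives. It therefore does not matter who makes the copies of a replicated tuple. In a real network it does. If routers can multicast, one copy crosses each link. Otherwise every destination needs its own copy, and these copies compete for bandwidth.

Blanas et al. [3] introduced a model that accounts for the topology and the bandwidth of each link. Hu, Koutris and Blanas [10] studied it on symmetric trees. They showed that one round suffices to compute a cartesian product at optimal cost, and a set intersection within a polylogarithmic factor of it. Hu and Koutris [9] extended these results to binary joins.

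The two one-round protocols of [10] use multicast. For example, the weighted HyperCube algorithm charges a node once for each tuple it sends, however many destinations the tuple has. Charging for each destination can increase its cost by a factor of order $\sqrt p$, where $p$ is the number of compute nodes. The compute nodes could make the copies themselves, but relaying takes rounds. This raises the question that we study: *how many rounds does it take to replace multicast?*

| Task | # Rounds | Upper bound | Lower bound |
|---|---|---|---|
| Cartesian product | $r$ | $O(r\,p^{\varepsilon_r})$, for $N\ge p$ | $\Omega(p^{\varepsilon_r}/r^{5/2})$ and $\Omega(p^{1/(8r)})$ |
| Cartesian product | $\log p$ | $O(1)$, for $N\ge p\log p$ | |
| Set intersection | $r\le\frac12\ln p$ | $O(r\,p^{1/r}\log N\log\lvert V\rvert)$ w.h.p. | $\Omega(r\,p^{1/r})$ |
| Set intersection | $r\ge\frac12\ln p$ | | $\Omega\big(\ln p/\ln(1+8r/\ln p)\big)$ |

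**Table 1.** Unicast cost divided by optimal multicast cost, for input size $N$ on a network with node set $V$. The cartesian product has $|R|=|S|$. Upper bounds hold on all symmetric trees, and lower bounds on specific ones.

***Our contributions.*** Table 1 lists the results.

**Cartesian Product** (Section 3). We find the exact exponent for every number of rounds. Our protocol arranges virtual machines in a $2r$-dimensional grid, and spreads $R$ along the odd dimensions and $S$ along the even ones. Equal side lengths give the exponent $1/(2r+2)$. Surprisingly, this is not optimal once $r\ge3$. It is better to let the two relations overtake each other in turn, which gives $\varepsilon_r\sim 3/(8r)$. The lower bound arrives at the same recurrence by counting the bandwidth that leads to subtrees with large output. For sufficiently long elements it allows arbitrary computation and coding at the compute nodes.

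**Set Intersection** (Section 4). A generic simulation of multicast loses a factor $O(rp^{1/r})$. We show that for $r\le\frac12\ln p$ and large lopsided inputs, every set intersection protocol loses this much on some tree. Thus two tasks that take one round with multicast need logarithmically and polynomially many rounds, respectively, to come within a constant factor without it.

## 2 The Computational Model

We use the model of [3, 10]. Logarithms are base 2.

***Network Model.*** The network is a tree $G=(V,E)$. Each link $e$ has the same bandwidth $w_e>0$ in both directions. There are $p$ compute nodes, and all other nodes are routers. The input is partitioned among the compute nodes, and the sizes of the local fragments of each relation are known to everyone. When the tree is rooted, $T_u$ is the subtree of $u$, and $w_u$ is the bandwidth of the link above $u$.

***Computation.*** In each round the compute nodes compute locally and then exchange messages. A *multicast* message has a set of destinations, and is charged once on each link of the union of its paths. In a *unicast* protocol, each node sends a separate, possibly empty, bit string to each other node. At the end, each result must be written out in full by some node. A protocol is *tuple-based* if its messages consist of input elements, and a node emits a pair only if it holds both elements.

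***Cost Model.*** The cost of a round is the maximum, over directed links $e$, of the load of $e$ divided by $w_e$. The cost of a protocol is the sum over its rounds. We count tuples for tuple-based protocols, and bits otherwise. A protocol of cost $C$ thus sends at most $Cw_e$ in total through $e$ in each direction.

## 3 Cartesian Product

We are given sets $R,S$ with $|R|=|S|=n=N/2$, and must emit every pair of $R\times S$. Let $C^*$ be the optimal cost of a tuple-based multicast protocol, with any number of rounds, for the given tree and placement. The one-round protocol of [10] has cost $O(C^*)$.

Both of our bounds are governed by the sequence
$$z_1=z_2=1,\qquad z_{m+1}=1+\frac{z_m+z_{m-1}}2 .\tag{1}$$
Its increments lie in $[0,1]$ by induction, so it is nondecreasing. Solving the recurrence gives $z_m=\frac{2m}3-\frac19-\frac89(-\frac12)^m$, and hence
$$\varepsilon_r=\frac1{2(1+z_{2r-1})}.$$

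### 3.1 Lower Bounds on Symmetric Trees

Let $F_h$ be the following network. Take a complete 4-ary tree of height $h$, in which the link above a node of depth $i$ has bandwidth $2^{-i}$. Its $4^h$ leaves are compute nodes, called *workers*, and hold no input. Attach $4^h$ *storage nodes* to the root by links of bandwidth $4^{-h}$. Each storage node holds $n/4^h$ elements of each relation, where $n$ is any multiple of $4^h$. Thus $p=2\cdot4^h$.

Split $R\times S$ recursively into quadrants. With multicast, a subtree at depth $i$ receives $2n2^{-i}$ elements, and a storage node sends $2n4^{-h}$. Hence $C^*\le2n$.

An element consists of an index $i\in[2n]$ and a *payload* $Z_i\in\{0,1\}^b$, where $b\ge\log 2n$. Indices up to $n$ belong to $R$, and their placement is fixed. The multicast cost is $O(nb)$ bits.

**Theorem 1.** *Let $h,r\ge1$, and let $b$ be sufficiently large in terms of $p,n,r$. Suppose that on every input, with probability at least $1/2$, an $r$-round unicast protocol on $F_h$ computes $R\times S$ at cost at most $Knb$, where $K\ge1$. Then, with absolute constants,*
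$$K=\Omega\big(p^{\varepsilon_r}/r^{5/2}\big)\qquad\text{and}\qquad K=\Omega\big(p^{1/(8r)}\big).$$

A tuple-based protocol can carry payloads that it never reads. Its tuple cost therefore obeys the same bounds relative to $C^*$, with no assumption on the length of the elements. The second bound shows that a constant ratio needs $\Omega(\log p)$ rounds.

We assume $K\le2^h/6$, since otherwise both bounds hold. We first define the round in which an element reaches a subtree, in a way that makes sense for coded messages.

**Arrival times.** Fix the random coins so that the protocol succeeds within the cost bound on at least half of the payload vectors. The *pattern* of such a run consists of all message lengths and, for each compute node $v$, the set $I_v$ of indices occurring in its output.

There are at most $(2^hnb+1)^{rp^2}2^{2np}$ patterns, which is at most $2^{nb/32-1}$ for large $b$. So some pattern is shared by at least $2^{2nb-nb/32}$ payload vectors. Let $Z=(Z_1,\dots,Z_{2n})$ be uniform over these vectors. Call $i$ *good* if $H(Z_i\mid Z_{<i})\ge b/2$. By the chain rule, at most $n/16$ indices are not good.

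For a non-root node $u$ of the 4-ary tree, let $W(u,t)$ consist of all messages received by the workers of $T_u$ in the first $t$ rounds. Draw a single threshold $\tau$ uniformly from $(0,1]$, and define
$$f_i(u,t)=\frac2b\, I\big(Z_i;W(u,t)\mid Z_{<i}\big),\qquad \mathrm{arr}_i(u)=\min\{t: f_i(u,t)\ge\tau\},$$
where $\min\emptyset=\infty$. Arrival times are at least 1, and they do not decrease as we move down the tree. If $v$ is a worker and $i\in I_v$ is good, then $W(v,r)$ determines $Z_i$, so $\mathrm{arr}_i(v)\le r$.

For $u\in T_c$, we say that $i$ *jumps from $c$ to $u$* if $\mathrm{arr}_i(c)=\mathrm{arr}_i(u)\le r$. We allow $u=c$. Let $M(c,u)$ be the total number of bits sent from outside $T_c$ to workers of $T_u$.

**Lemma 1.** $\sum_i\Pr_\tau[i\text{ jumps from }c\text{ to }u]\le 2M(c,u)/b$.

*Proof.* If both arrival times equal $t$, then $f_i(c,t-1)<\tau\le f_i(u,t)$. Let $Q_t$ consist of the messages sent in round $t$ from outside $T_c$ to $T_u$. Since $W(c,t-1)$ and $Q_t$ determine $W(u,t)$,
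$$f_i(u,t)-f_i(c,t-1)\le\frac2b\,I\big(Z_i;Q_t\mid Z_{<i},W(c,t-1)\big).$$
The right side is nonnegative, so it bounds the probability of a jump in round $t$. By the chain rule, its sum over $i$ is $\frac2b I(Z;Q_t\mid W(c,t-1))$. This is at most $\frac2b|Q_t|$, because the message lengths are fixed. Now sum over $t$. ∎

Let $\Pi$ be the set of pairs $(x,y)$ of good indices, from $R$ and $S$ respectively, such that $x,y\in I_v$ for some worker $v$. Assign each pair of $\Pi$ to one such worker. Define:

- $q(u)$, the number of pairs assigned to $T_u$, divided by $n^2$;
- $q_i(u)$, the number of those pairs that contain $i$, divided by $n$.

Neither quantity increases as we move down the tree. Summing $q_i(u)$ over the indices of either relation gives $nq(u)$.

**Lemma 2.** *We have $|\Pi|\ge n^2/2$, and $q_i(u)\le2Kw_u$ for all $i$ and $u$.*

*Proof.* The payloads and messages seen by a storage node $v$ have entropy at most $(2+K)nb/4^h$. Each good $i\in I_v$ contributes at least $b/2$ to their mutual information with $Z$. So $I_v$ contains at most $6Kn/4^h$ good indices. All storage nodes together therefore cover at most $4^h(3Kn/4^h)^2\le n^2/4$ pairs of good indices. At most $n^2/16$ pairs contain an index that is not good. Every other pair lies in $\Pi$.

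Every good index output in $T_u$ jumps from $u$ to $u$ with probability one. By Lemma 1, there are at most $2M(u,u)/b\le2Knw_u$ such indices. ∎

The *weight* of an event is the expected number of pairs of $\Pi$ for which it occurs, divided by $n^2$. A *cut* is a set $\mathcal C$ of non-root nodes of the 4-ary tree whose subtrees partition the workers. We write $w(\mathcal C)=\sum_{c\in\mathcal C}w_c$. The next lemma is the only place where unicast matters.

**Lemma 3.** *Let the cut $\mathcal U$ refine the cut $\mathcal C$, and let $\theta>0$. For a pair $(x,y)\in\Pi$, let $c\in\mathcal C$ and $u\in\mathcal U$ be the ancestors of its worker. The event that some $i\in\{x,y\}$ with $q_i(u)\le\theta$ jumps from $c$ to $u$ has weight at most $2K\theta\, w(\mathcal C)$.*

*Proof.* An index with $q_i(u)\le\theta$ belongs to at most $\theta n$ pairs assigned to $T_u$. By Lemma 1, the weight is at most
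$$\frac{\theta}{n}\sum_{c\in\mathcal C}\ \sum_{u\in\mathcal U\cap T_c}\frac{2M(c,u)}b .$$
Messages to disjoint subtrees are charged separately on the link above $c$. Hence $\sum_u M(c,u)\le Knb\,w_c$. ∎

For $0<\varphi\le1$, define a cut $\mathcal C(\varphi)$ as follows. On the path from the root to each worker, take the first non-root node $u$ with $q(u)\le\varphi$, or the worker itself if there is none. Decreasing $\varphi$ refines the cut.

**Lemma 4.** $w(\mathcal C(\varphi))\le8/\sqrt\varphi$.

*Proof.* The parent of a node in the cut is the root or has $q>\varphi$. Each depth contains at most $1/\varphi$ such parents. Thus $w(\mathcal C(\varphi))\le\sum_{i\ge1}2^{-i}\min\{4^i,4/\varphi\}$. The terms with $2^i\le2/\sqrt\varphi$ sum to at most $4/\sqrt\varphi$, and so do the remaining terms. ∎

*Proof of Theorem 1.* We prove the two bounds separately.

**The first bound.** Set
$$\lambda=32r,\qquad\Lambda=2^{12}r^{5/2}K,\qquad\theta_m=\Lambda^{-z_m}.$$
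We show that $2K2^{-h}>\theta_{2r-1}$. This gives $\Lambda^{1+z_{2r-1}}>2^h=\sqrt{p/2}$, and hence $\Lambda>(p/2)^{\varepsilon_r}$, as required.

Suppose otherwise. By Lemma 2,
$$q_i(v)\le\theta_{2r-1}\quad\text{for every worker }v\text{ and index }i.\tag{2}$$
Let $\varphi_1=1$, and $\varphi_m=\theta_m\theta_{m-1}/\lambda$ for $m\ge2$. Let $\mathcal C_m=\mathcal C(\varphi_m)$ for $m\le2r-1$, and let $\mathcal C_{2r}$ be the set of workers. Each pair $(x,y)\in\Pi$ defines a descending chain $c_1,\dots,c_{2r}$, where $c_m\in\mathcal C_m$ is the ancestor of its worker. Consider two bad events.

- **(B1)** For some $2\le m\le2r-2$, we have $q_x(c_m)>\theta_m$ and $q_y(c_m)>\theta_{m-1}$, or the same with $x$ and $y$ exchanged.
- **(B2)** For some $m\le2r-1$ and $m\le m'\le 2r$, an index $i\in\{x,y\}$ with $q_i(c_{m'})\le\theta_{m+1}$ jumps from $c_m$ to $c_{m'}$.

By (2), event (B1) cannot occur at a worker. Any other $c\in\mathcal C_m$ has $q(c)\le\varphi_m$. At most $nq(c)/\theta$ indices of either relation have $q_i(c)>\theta$. So (B1) occurs at $c$ for at most
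$$\frac{2n^2q(c)^2}{\theta_m\theta_{m-1}}\le\frac{2n^2q(c)}\lambda$$
pairs. Summing over $c$ and $m$, its weight is at most $4r/\lambda=1/8$.

By (1), we have $\theta_{m+1}\le\sqrt{\lambda\varphi_m}/\Lambda$ for all $m\ge1$. By Lemmas 3 and 4, each choice of $(m,m')$ in (B2) has weight at most $16K\sqrt\lambda/\Lambda$. There are at most $4r^2$ choices, so (B2) has weight at most $1/8$.

Since $|\Pi|\ge n^2/2$, we can fix $\tau$ and $(x,y)\in\Pi$ so that neither event occurs. For each $j$ with $\theta_j\ge\theta_{2r-1}$, let $X_j$ be the arrival time of $x$ at the first node of the chain with $q_x\le\theta_j$. This node exists by (2). Define $Y_j$ in the same way for $y$. Both sequences are nondecreasing and at most $r$.

We claim that, whenever $m\le 2r-1$ and $X_{m+1}$ is defined,
$$X_{m+1}>\mathrm{arr}_x(c_m),\qquad Y_{m+1}>\mathrm{arr}_y(c_m).\tag{3}$$
Indeed, $x$ jumps from $c_m$ to itself, so the failure of (B2) gives $q_x(c_m)>\theta_{m+1}$. The node that defines $X_{m+1}$ therefore comes later in the chain. Since (B2) fails, $x$ does not jump to it from $c_m$. The argument for $y$ is the same.

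As $\theta_1=\theta_2$, inequality (3) gives $X_1=X_2\ge2$ and $Y_1=Y_2\ge2$. This is a contradiction if $r=1$. For $r\ge2$, define
$$E_m=\max\{X_m+Y_{m-1},\ X_{m-1}+Y_m\},$$
so that $E_2\ge4$. Let $2\le m\le2r-2$, and assume by symmetry that $E_m=X_m+Y_{m-1}$. Since (B1) fails, there are two cases.

- If $q_x(c_m)\le\theta_m$, then $X_m\le\mathrm{arr}_x(c_m)<X_{m+1}$. Hence $E_{m+1}\ge X_{m+1}+Y_m>E_m$.
- If $q_y(c_m)\le\theta_{m-1}$, then $Y_{m-1}\le\mathrm{arr}_y(c_m)<Y_{m+1}$. Hence $E_{m+1}\ge X_m+Y_{m+1}>E_m$.

It follows that $E_{2r-1}\ge2r+1$. This contradicts the fact that all $X_j$ and $Y_j$ are at most $r$.

**The second bound.** Let $D=\lceil\log(16K^2)\rceil$ and $g=\lfloor(h-1)/D\rfloor$. Consider the cuts formed by all nodes of the 4-ary tree at depths $1,1+D,\dots,1+gD$.

Apply Lemma 3 to two consecutive depths $d$ and $d+D$, with $\theta=2K2^{-d-D}$. The condition $q_i(u)\le\theta$ always holds by Lemma 2, and the upper cut has total bandwidth $2^d$. So the event that $x$ jumps between these depths has weight at most $4K^22^{-D}\le1/4$.

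For every pair in $\Pi$, the $g+1$ arrival times of $x$ are nondecreasing and lie in $\{1,\dots,r\}$. Hence $x$ makes at least $g-r+1$ of the $g$ possible jumps. We obtain $(g-r+1)/2\le g/4$, so $g\le2r-2$. Therefore
$$h\le(2r-1)D\le2r(2\log K+5),$$
which gives $K=\Omega(2^{h/(4r)})=\Omega(p^{1/(8r)})$. ∎

### 3.2 The Alternating HyperCube Algorithm

We first describe the protocol on virtual machines, called *cells*. Choose positive integers $g_1,\dots,g_{2r}$. The cells are the $P=g_1\cdots g_{2r}$ points of the grid $[g_1]\times\dots\times[g_{2r}]$, numbered $0,\dots,P-1$ in lexicographic order.

Assume $N\ge P$. Give each element a *home* cell, so that each cell is home to at most $\lceil n/P\rceil\le N/P$ elements of each relation. The nodes can do this without communication, using the known fragment sizes.

*Move $m$* concerns $R$ if $m$ is odd, and $S$ if $m$ is even. In this move, each cell sends the elements it holds from that relation to every cell that differs from it only in coordinate $m$.

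> **Algorithm 1: AlternatingHyperCube$(g_1,\dots,g_{2r})$**
>
> 1. In round 1, send each element from its initial node directly to the cells that would hold it after moves 1 and 2, had it started at its home.
> 2. In round $t=2,\dots,r$, perform moves $2t-1$ and $2t$ in parallel.
> 3. Each cell emits the product of the elements it holds.

At the end, an element of $R$ is at every cell that agrees with its home in the even coordinates. An element of $S$ is at every cell that agrees with its home in the odd coordinates. Every pair therefore meets in exactly one cell.

Let $\rho_{-1}=\rho_0=1$ and $\rho_m=g_m\rho_{m-2}$. After move $m$, each element of the relation concerned has $\rho_m$ copies. Define
$$L_m=\frac{\rho_mN}P,\qquad B_m=\frac P{\rho_{m-1}\rho_{m-2}}.$$

**Lemma 5.** *Let $J$ be an interval of cells. In move $m$, at most $L_m\min\{|J|,2B_m\}$ tuples enter $J$, and at most that many leave it.*

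*Proof.* Before the move, a cell holds at most $\rho_{m-2}N/P$ elements of the relation. It thus sends at most $L_m$ tuples and receives at most $L_m$.

The cells that agree in their first $m-1$ coordinates form a block of $B_m$ consecutive cells, and no message leaves its block. So only the blocks that $J$ meets but does not contain are relevant. There are at most two of these. ∎

### 3.3 Algorithm on Symmetric Tree

Root $G$ at a node such that every non-root subtree $T_u$ initially holds $N(T_u)\le N/2$ elements. The following lemma restates the two lower bounds of [10] in the form that we need.

**Lemma 6.** *There is a probability distribution $\mu$ on the compute nodes such that, for every non-root node $u$,*
$$N(T_u)\le2C^*w_u\qquad\text{and}\qquad N\sqrt{\mu(T_u)}\le3C^*w_u .$$

*Proof.* Take a run of an optimal multicast protocol. Assign each pair to one node that emits it, and let $\mu_v$ be the fraction of pairs assigned to $v$. Let $R_u,S_u$ be the elements initially in $T_u$.

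Either all of $R_u$ leaves $T_u$, or all of $S\setminus S_u$ enters it. Since $|S\setminus S_u|\ge|R_u|$, we get $|R_u|\le C^*w_u$. Similarly, $|S_u|\le C^*w_u$. Thus $T_u$ sees at most $3C^*w_u$ elements in total, and emits at most $(3C^*w_u/2)^2$ pairs. ∎

Such a distribution can be found by minimizing $\max_u\mu(T_u)/w_u^2$, which is a linear program.

**Placing the cells.** Let $V'$ be the set of compute nodes with $\mu_v\ge1/(2p)$, so that $\mu(V')\ge1/2$. Cut $[0,P)$ into half-open intervals of lengths $P\mu_v/\mu(V')$, one for each $v\in V'$, in depth-first order. Node $v$ simulates the cells whose numbers lie in its interval.

The cells simulated in $T_u$ form an interval $J_u$. Writing $\bar\mu=\mu(T_u)$, we have
$$|J_u|\le2P\bar\mu+1,\qquad\text{and}\qquad J_u\ne\emptyset\ \Longrightarrow\ \bar\mu\ge\frac1{2p}.\tag{4}$$

**Theorem 2.** *On every symmetric tree, for every $r\ge1$ and every placement with $|R|=|S|$ and $N\ge p$, a deterministic unicast protocol computes $R\times S$ in $r$ rounds with tuple cost $O(r\,p^{\varepsilon_r}C^*)$.*

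*Proof.* Let $\kappa=p^{\varepsilon_r}$, so that $\kappa^{1+z_{2r-1}}=\sqrt p$. For $1\le m\le2r-1$, let $\rho_m$ be the largest power of two not exceeding $\kappa^{z_m}$, and let $\rho_{2r}=\rho_{2r-1}$. Then each $g_m=\rho_m/\rho_{m-2}$ is a positive integer, and $P=\rho_{2r-1}^2\le p\le N$. Moreover $\rho_1,\rho_2\le\kappa$, and (1) gives
$$\rho_m\le\kappa^{z_m}\le2\kappa\sqrt{\rho_{m-1}\rho_{m-2}}\qquad\text{for }3\le m\le2r.\tag{5}$$

We run Algorithm 1 and bound the load on the link above a node $u$. In round 1, each element has at most $\kappa$ destinations. So the upward load is at most $\kappa N(T_u)\le2\kappa C^*w_u$.

All other loads are zero unless $J_u\neq\emptyset$. In that case, (4) gives, for every $m$,
$$L_m\le\frac N{\rho_{2r-1}}\le\frac{2\kappa N}{\sqrt p}\le3\kappa N\sqrt{\bar\mu}.$$
In round 1, each of $m=1,2$ contributes a downward load of at most
$$L_m|J_u|\le L_m+2\rho_mN\bar\mu\le5\kappa N\sqrt{\bar\mu}.$$
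For $m\ge3$, we use $\min\{|J_u|,2B_m\}\le1+2\sqrt{P\bar\mu B_m}$. By Lemma 5 and (5), move $m$ has load at most
$$L_m+\frac{2\rho_m}{\sqrt{\rho_{m-1}\rho_{m-2}}}\,N\sqrt{\bar\mu}\le7\kappa N\sqrt{\bar\mu}$$
in each direction. By Lemma 6, every round costs $O(\kappa C^*)$. ∎

**Remark.** With all side lengths equal to $\kappa$, the ratio $\rho_m/\sqrt{\rho_{m-1}\rho_{m-2}}$ is $\kappa$ for odd moves, but only $\sqrt\kappa$ for even moves. Recurrence (1) uses this spare capacity. For $r=3$, the side lengths are about $\kappa,\kappa,\kappa,\kappa^{3/2},\kappa^{5/4},\kappa^{3/4}$, and the exponent drops from $1/8$ to $2/17$.

With logarithmically many rounds, pipelining removes the remaining factor $r$.

**Theorem 3.** *On every symmetric tree with $p\ge4$, for every placement with $|R|=|S|$ and $N\ge p\log p$, a deterministic unicast protocol computes $R\times S$ in at most $\log p$ rounds with tuple cost $O(C^*)$.*

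*Proof.* Let $k=\lfloor\frac12\log p\rfloor$, and use $2k$ coordinates, each of size 2. Then $P=4^k>p/4$, so (4) gives $|J_u|\le10P\bar\mu$.

In round 1, send every element to its home. The upward load above $u$ is at most $N(T_u)$, and the downward load is at most $20N\bar\mu$. By Lemma 6, this round costs $O(C^*)$.

Split the elements at each home into $k$ batches, each with at most $2N/(Pk)$ elements of either relation. This is possible because $N\ge Pk$. Batch $j\in[k]$ performs moves $2t-1$ and $2t$ in round $t+j$. The protocol ends in round $2k\le\log p$, with the same final distribution as Algorithm 1.

In any round, each move is performed by at most one batch. We have $\rho_m\le2^{(m+1)/2}$ and $B_m=2^{1-m}P$. Applying Lemma 5 to each batch, the load of the round above $u$ is at most
$$\frac{2N}k\sum_{m\ge1}2^{(m+1)/2}\min\{10\bar\mu,\,2^{2-m}\}=O\Big(\frac{N\sqrt{\bar\mu}}k\Big).$$
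The last step holds because the terms decrease geometrically on both sides of $2^m\approx1/\bar\mu$. Each of these $2k-1$ rounds thus costs $O(C^*/k)$. ∎

## 4 Set Intersection

Here the nodes must together emit exactly the elements of $R\cap S$. All costs in this section are in bits.

### 4.1 Lower Bound for Tree Topologies

Let $p\ge4$ be even. Take a path of $p$ routers, and attach compute nodes $0,\dots,p-1$ to them in order. All links have bandwidth 1. Node 0 holds $R$, with $|R|=n$. Each node $v\ge p/2$ holds $n^2$ elements of $S$, and the domain is $[pn^2]$. For $n\ge p$, multicasting $R$ solves the problem in one round at cost $O(n\log n)$.

**Theorem 4.** *Let $n$ be sufficiently large in terms of $p$ and $r$. On this network, an $r$-round randomized unicast protocol with error at most $1/10$ and worst-case cost $Kn\log n$ has*
$$K=\Omega\big(rp^{1/r}\big)\ \text{ if } r\le\tfrac12\ln p,\qquad K=\Omega\Big(\frac{\ln p}{\ln(1+8r/\ln p)}\Big)\ \text{ if } r\ge\tfrac12\ln p.$$

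In particular, a constant ratio requires $p^{\Omega(1)}$ rounds.

We use the following case of Pătraşcu's lower bound for lopsided set disjointness [14, Theorem 4]. There is a constant $\delta>0$ such that the following holds for large $n$. Alice has $X\subseteq[n^2]$ with $|X|=n$, and Bob has $Y\subseteq[n^2]$. In any public-coin protocol that decides whether $X\cap Y=\emptyset$ with error at most $1/3$, either Alice sends at least $\delta n\log n$ bits, or Bob sends at least $n^{3/2}$ bits.

*Proof.* Let $C=Kn\log n$, and define
$$\gamma=\min\{r,\tfrac12\ln p\},\qquad\sigma=\frac{\ln p-\gamma}r,\qquad\xi=\frac{\gamma}{\ln\big(1+4/(e^\sigma-1)\big)}.$$
If $r\le\frac12\ln p$, then $\sigma\ge1$ and $\xi\ge rp^{1/r}/(8e)$. Otherwise, $e^\sigma-1\ge\sigma$ gives $\xi\ge\ln p/(2\ln(1+8r/\ln p))$. It suffices to prove $K=\Omega(\xi)$, so we assume $K\le\xi$.

**Finding a cheap cut.** Draw $\eta$ uniformly from $(0,\gamma]$, and set $D_t=\frac p2e^{-\eta-t\sigma}$. Then $D_0<p/2$ and $D_r\ge1/2$. A message from $a$ to $a'$ in round $t$ is *charged to $v$* if $|a-v|>D_{t-1}$ and $|a'-v|\le D_t$.

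Let $\ell=|a-a'|$. The message can be charged to some node only if $D_t<\ell/(e^\sigma-1)$. It is then charged to at most $\min\{\ell,4D_t\}$ nodes, since they all lie within $D_t$ of $a'$ but not within $D_t$ of $a$. Averaged over $\eta$, the number of such nodes is at most
$$\frac1\gamma\int_0^{\ell/(e^\sigma-1)}\min\{\ell,4D\}\,\frac{dD}D\le\frac\ell\gamma\int_0^{4/(e^\sigma-1)}\frac{2\,dy}{1+y}=\frac{2\ell}\xi .$$

The path has fewer than $2p$ directed links. So the sum over all messages of $\ell$ times the number of bits is at most $2pC$. Let $\mathcal D_0$ be the uniform distribution on inputs of the given sizes with $R\cap S=\emptyset$. By averaging, there are $v\ge p/2$ and $\eta$ for which the expected number of bits charged to $v$ under $\mathcal D_0$ is at most $8C/\xi$. Fix them.

**The reduction.** Alice places $X$ at node 0. Bob pads $Y$ to size $n^2$ with elements of $[2n^2]\setminus[n^2]$, and places it at $v$. The other nodes that hold part of $S$ get fixed disjoint sets outside $[2n^2]$. The players then apply a public random permutation of the domain. The resulting sets $R,S$ intersect exactly when $X,Y$ do. If they are disjoint, the input has distribution $\mathcal D_0$.

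The players maintain the following invariant after round $t$. Alice knows the state of every node except $v$, and Bob knows the state of every node within distance $D_t$ of $v$. This holds initially, because $D_0<v$.

In round $t$, Bob sends Alice all messages that $v$ sends. Alice sends Bob the messages charged to $v$. Every other message that Bob needs comes from a node within distance $D_{t-1}$ of $v$, so he can compute it himself. At the end, the players report an intersection if any node emits an element. If the charged bits would ever exceed $80C/\xi$, Alice stops and reports an intersection.

By Markov's inequality, the error is at most $1/5$. Encoding the message lengths takes $O(rp^2\log C)=o(n)$ bits. Bob thus sends at most $C+o(n)=o(n^{3/2})$ bits. It follows that $80C/\xi+o(n)\ge\delta n\log n$, so $K=\Omega(\xi)$. ∎

### 4.2 Algorithm on General Symmetric Tree

The upper bound uses the standard method of relaying along a depth-first order; compare [7, 13].

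**Lemma 7.** *Consider a round of multicast of cost $C$ on a symmetric tree, in which the destinations of each message are determined by its content and the shared randomness. It can be simulated by $r$ rounds of unicast at cost at most $8rp^{1/r}C$.*

*Proof.* Let $g=\lceil p^{1/r}\rceil$, and list the destinations of a message in a fixed depth-first order. In round 1, the source sends the message to the first node of each block of $g^{r-1}$ consecutive destinations. In round $t\ge2$, the first node of each block of length $g^{r-t+1}$ forwards it to the first nodes of its sub-blocks of length $g^{r-t}$.

Every link separates an interval of the list from the rest. So at most $2g$ copies cross it in any round. Copies use only links that the multicast used in one of the two directions. By symmetry of the bandwidths, each round costs at most $4gC\le8p^{1/r}C$. ∎

The set intersection protocol of [10] sends each element of the smaller set to nodes chosen by shared hash functions. It sends each element of the larger set to a single node, which needs no simulation. With high probability, it is within a factor $O(\log N\log|V|)$ of the multicast optimum [10, Theorem 2]. Lemma 7 therefore gives the upper bound in Table 1. By Theorem 4, the overhead of Lemma 7 is optimal up to a constant for $r\le\frac12\ln p$.

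## 5 Related work

The closest work is [10] and its extension to joins [9]. The distribution $\mu$ in Lemma 6 plays the role of the square areas in the weighted HyperCube algorithm, which itself generalizes [1]. The third task of [10], sorting, uses multicast only to distribute splitters. To our knowledge, the tradeoff between rounds and cost without multicast has not been studied in this model. The multi-round MPC lower bounds of [2] are for tuple-based protocols, and do not distinguish multicast from unicast.

Spreading data along one grid dimension at a time, and pipelining, are standard in collective communication [4]. What is new in Algorithm 1 is the choice of interleaved side lengths, together with its optimality. The network $F_h$ is built from a fat-tree in the sense of Leiserson [11]. Recent work constructs throughput-optimal collectives for heterogeneous fabrics [15], and examines the benefit of switch multicast on Clos and torus networks [12]. A collective prescribes who must receive what. In a cartesian product the protocol makes this choice, and our lower bound covers every choice.

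Dinitz, Elkin and Solomon [7] determined the tradeoff between depth and weight for spanning trees of points on a line. It has the same form as the bound in Theorem 4, and can be read as a result about broadcasting one indivisible message. Theorem 4 carries this tradeoff over to interactive randomized protocols for set intersection. Simulating a network across a cut that moves over time is a known technique [5, 6, 8].

## 6 Conclusion

We showed that the one-round guarantees for cartesian product and set intersection on trees depend on multicast, and we quantified how additional rounds replace it. For equal-sized cartesian products, the worst-case loss is $\Theta(p^{\varepsilon_r})$ for every fixed $r$.

Several questions remain. For growing $r$, our bounds differ by a factor polynomial in $r$. The lower bound for coded protocols needs long elements, and we do not know whether it holds for elements of $O(\log N)$ bits. It would also be interesting to find the exponents for unequal sizes and multiway products, and to design $r$-round unicast protocols that are optimal on each individual tree.
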